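# EX-POST MAX-MIN FAIRNESS IN REINFORCEMENT LEARNING: THE OPTIMAL REGRET EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study reinforcement learning with $K\ge 2$ reward types, where the agent is evaluated by the smallest of the $K$ time-average rewards on a single trajectory. The agent may call an oracle whose policies are $D/n^{\beta}$-optimal over $n$ steps for scalarized rewards, but it is not told $D$ or $\beta$. The Online-ReOpt algorithm has regret $O(\sqrt{\log K}/T^{1/3}+D/T^{\beta/3})$, and its authors ask whether the exponent $\beta/3$ can be improved. We determine exactly how far it can be improved. For any $\gamma\in[0,1/2]$, our anytime algorithm Adaptive-ReOpt attains the exponent $\min\{\gamma,(1-\gamma)\beta/(1+\beta)\}$ for all $\beta$ at once, with no further assumption. The choice $\gamma=1/3$ raises $\beta/3$ to $2\beta/(3+3\beta)$ for every $\beta<1$. We prove that no algorithm goes beyond this family of exponents. Our upper and lower bounds match in $T$, $K$ and $D$, without logarithmic gaps. Finally, we show that knowing the benchmark value removes the cost of adaptation, and we extend Adaptive-ReOpt to concave utilities.

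## 1 INTRODUCTION

Most reinforcement learning (RL) methods optimize a scalar reward. When an agent serves several parties, it is natural to use such a method as a sub-routine, and to re-weight the parties from time to time in favor of those who have fallen behind. The difficulty is how often to re-weight. A policy that is dropped early has no time to pay off, and a policy that is kept long lets the parties drift apart.

We study this question for the problem of RL with max-min fairness (RL-MMF), as posed in *Reinforcement Learning with Ex-Post Max-Min Fairness* (Anonymous, n.d.). Given an oracle with error $D/n^\beta$ over $n$ steps, Theorem 1 of that paper shows that its Online-ReOpt algorithm satisfies

$$\mathrm{Reg}(T)\le \frac{114\sqrt{\log K}}{T^{1/3}}+\frac{144D}{T^{\beta/3}}. \tag{1}$$

The algorithm needs none of $T,D,\beta$, and the bound does not involve the number of states. That paper leaves the improvement of $\beta/3$ open.

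Our first contribution is Adaptive-ReOpt, which keeps these features and learns its re-optimization schedule from the observed rewards (Theorem 1). With its parameter set to $\gamma=1/3$, its bound is below (1) for all $T,K,D$ and $\beta\le1$. The improvement is polynomial in $T$ whenever $\beta<1$.

| Exponent of $1/T$ | $\beta=\frac14$ | $\beta=\frac12$ | $\beta=\frac34$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|---|
| Online-ReOpt | $1/12$ | $1/6$ | $1/4$ | $1/3$ | $1/3$ |
| This work, $\beta$ unknown, $\gamma=1/3$ | $2/15$ | $2/9$ | $2/7$ | $1/3$ | $1/3$ |
| This work, $\beta$ or the benchmark known | $1/6$ | $1/4$ | $3/10$ | $1/3$ | $2/5$ |

Our second contribution is a matching lower bound for every $K\ge2$ (Theorem 3). The last row of the table is optimal even for an agent who knows the model. The exponent in the middle row cannot be raised at one value of $\beta$ without being lowered at another. Along the way, we trace the difference between these two rows to a single unknown number, the benchmark value (Theorem 2).

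## 2 RELATED WORKS

The closest work is Anonymous (n.d.). We take from it the model, the oracle, and the plan of running oracle policies in episodes under multiplicative weights. The ex-ante objective, in which the expectation is taken before the minimum, is treated in general form by Zahavy et al. (2021). Mutti et al. (2023) examine how such objectives differ from those evaluated on finitely many trajectories.

Several works study ex-post objectives under structural assumptions. Mannor & Shimkin (2004) and Misra et al. (2025) obtain asymptotic guarantees under recurrence and drift conditions, respectively. Cheung (2019) learns communicating Markov decision processes (MDPs) with concave objectives by delaying gradient updates, with bounds that depend on the diameter and on the numbers of states and actions. Our bounds depend on the MDP only through $D$ and $\beta$.

Our rule for choosing episode lengths draws on bandit model selection. Abbasi-Yadkori et al. (2020) add a regret allowance to the reward of each base learner, and analyze each learner at its last use. We borrow both devices. Controlling the expected shortfall of one good index comes from the analysis of MOSS (Audibert & Bubeck, 2009). Model selection ordinarily loses a factor depending on the number of candidates, which we avoid by a one-sided concentration inequality (Lemma 1).

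For continuum-armed bandits of unknown smoothness, Locatelli & Carpentier (2018) show that full adaptation is impossible in general, but possible when the optimal value is known. Hadiji (2019) characterizes the admissible rates there. Our exponents have the same algebraic form as Hadiji's, and Corollary 1 follows that work's formulation. The hard instances are of a different kind, since ours are deterministic and have three actions. They build on the idea of offering only moves that are orthogonal to the current imbalance, which appears in Spencer (1977), Abernethy et al. (2008) and Chen et al. (2020).

## 3 MODEL

**Set up.** There is a finite state space $\mathcal S$, an initial state $s_1$, and a finite action set $\mathcal A_s$ for each state $s$. Action $a$ at state $s$ produces a next state with law $p(\cdot|s,a)$ and a reward in $[-1,1]^K$ with mean $v(s,a)$. The two may be correlated. Throughout, $K\ge2$, logarithms are natural, and $\mathbf 1$ is the all-ones vector.

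**Dynamics.** At time $t$ the agent sees $s_t$, chooses $a_t$ based on the history, and observes the reward $V_t$. A policy is *stationary* if its choice depends only on the current state.

**Objective.** Let $\bar V_{1:T}=\frac1T\sum_{t=1}^TV_t$ and $g_{\min}(w)=\min_kw_k$. The agent maximizes $\mathbb E[g_{\min}(\bar V_{1:T})]$.

### 3.1 REGRET

Let $\mathrm{opt}(\mathsf P(g))$ be the maximum of $g(\sum_{s,a}v(s,a)x(s,a))$ over the probability distributions $x$ on state-action pairs that satisfy

$$\sum_a x(s,a)=\sum_{s',a'}p(s|s',a')x(s',a')\qquad\text{for all }s.$$

The benchmark and the regret are

$$\rho=\mathrm{opt}(\mathsf P(g_{\min})),\qquad \mathrm{Reg}(T)=\rho-\mathbb E[g_{\min}(\bar V_{1:T})].$$

A *scalarization* is a probability vector $\vartheta\in\mathbb R^K$, and we write $g_\vartheta(w)=\vartheta^\top w$. For $D\ge0$ and $\beta>0$, a *$(D,\beta)$-oracle* $\Lambda$ maps each scalarization to a stationary policy such that, from every initial state,

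$$\mathrm{opt}(\mathsf P(g_\vartheta))-\mathbb E[\vartheta^\top\bar V_{1:n}]\le D/n^\beta\qquad\text{for all }n\ge1. \tag{2}$$

This is the oracle used by Online-ReOpt, where $D$ is written $D_{\rm lin}$. We call it *exact* if $D=0$. Section 4.2 covers non-stationary policies.

Our results are stated in terms of $\bar\beta=\max\{1,\beta\}$ and

$$\mathcal E_T(r)=\left[D\left(\frac{\log K}{rT}\right)^{\beta}\right]^{\frac1{1+\beta}},\qquad r_\star=\max\left\{\sqrt{\frac{\log K}{T}},\ \left[D\left(\frac{\log K}{T}\right)^{\beta}\right]^{\frac1{1+2\beta}}\right\}.$$

For $D>0$, the second entry in $r_\star$ is the solution of $\mathcal E_T(r)=r$.

### 3.2 COMPARISON BETWEEN FIXED AND ADAPTIVE SCHEDULES

With episodes of a fixed length $L$, the usual analysis of multiplicative weights gives regret of order $\sqrt{L\log K/T}+D/L^\beta$. The choice $L\approx T^{1/3}$ leads to (1). If $D$ and $\beta$ are known, tuning $L$ gives $O(r_\star)$, and no new idea is needed.

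The problem is harder when they are unknown. Since $\rho$ is also unknown, the agent cannot tell from short episodes whether longer ones would earn more. It has to try long episodes, and each trial unbalances the reward types. We will see that an agent who limits its regret to $r$ under exact oracles can guarantee order $r+\mathcal E_T(r)$ in general, and cannot avoid the term $\mathcal E_T(r)$.

## 4 ADAPTIVE-REOPT ALGORITHM FOR RL-MMF

Adaptive-ReOpt is displayed in Algorithm 1. It runs in phases of doubling length. Within a phase, it treats the candidate episode lengths as the arms of a bandit.

> **Algorithm 1** Adaptive-ReOpt
>
> **Inputs:** oracle $\Lambda$, parameter $\gamma\in[0,1/2]$.
>
> **For** $N=1,2,4,\ldots$, run Phase$(N,r)$ with $r=\sqrt{\log K}/N^\gamma$.
>
> **Phase$(N,r)$**, defined for $r\ge\sqrt{\log K/N}$:
>
> 1. Set $\eta=\log K/(rN)$ and $L_j=2^j\lfloor r^2N/\log K\rfloor$ for $j\geq 0$.
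> 2. Let $J$ be the largest $j$ with $\eta L_j\le1/4$, or $J=0$ if there is none.
> 3. Set $W=0\in\mathbb R^K$, and $G_j=C_j=0$ for $0\le j\le J$.
> 4. Repeat the following episode, stopping as soon as the phase has taken $N$ steps.
>    - Compute $\vartheta$ by (3), and choose $j\in\{0,\ldots,J\}$ with the largest index (4).
>    - Run $\Lambda(\vartheta)$ for $L_j$ steps, and let $U$ be the sum of the rewards received.
>    - Update $W\leftarrow W+U$, $\ G_j\leftarrow G_j+\vartheta^\top U$, $\ C_j\leftarrow C_j+L_j$.

**Scalarization.** We use multiplicative weights (Arora et al., 2012):

$$\vartheta_k=\frac{e^{-\eta W_k}}{\sum_{k'}e^{-\eta W_{k'}}}. \tag{3}$$

**Index of an episode length.** We set $I_j=\infty$ if $C_j=0$, and otherwise

$$I_j=\frac{G_j+b_j}{C_j}-\frac{\eta L_j}{2},\qquad b_j=\frac4\eta\left[\frac1{(j+1)(j+2)}+\frac1{(J-j+1)(J-j+2)}\right]. \tag{4}$$

The ratio $G_j/C_j$ is the scalarized reward per step earned with length $L_j$. The term $\eta L_j/2$ charges that length for the imbalance it may cause. The allowance $b_j$ pays for exploration. The allowances sum to at most $8/\eta$, however many lengths there are.

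### 4.1 THEORETICAL GUARANTEES

**Theorem 1** *For every RL-MMF instance, every $(D,\beta)$-oracle and every $T\ge1$, Adaptive-ReOpt satisfies*

$$\mathrm{Reg}(T)\le\frac{52\sqrt{\log K}}{T^\gamma}+\frac{144\,\bar\beta^3\left[D(\log K)^{\beta/2}\right]^{1/(1+\beta)}}{T^{(1-\gamma)\beta/(1+\beta)}}. \tag{5}$$

*For each $x\ge1$, the realized gap $\rho-g_{\min}(\bar V_{1:T})$ exceeds $x$ times this bound with probability at most $2e^{-x/2}$. If $T$ is known, then for any $r\ge\sqrt{\log K/T}$, running Phase$(T,r)$ alone gives*

$$\mathrm{Reg}(T)\le15r+42\bar\beta^2\,\mathcal E_T(r). \tag{6}$$

The proof is in Appendix A.3. To compare (5) with (1), take $\gamma=1/3$ and $\beta\le1$, and put $a=\sqrt{\log K}/T^{1/3}$ and $d=D/T^{\beta/3}$. Then (1) equals $114a+144d$, whereas (5) equals

$$52a+144\,a^{\beta/(1+\beta)}d^{1/(1+\beta)}.$$

Thus the oracle term $d$ is replaced by a weighted geometric mean of $a$ and $d$. This mean is at most $\max\{d,\sqrt{ad}\}\le d+a/4$, so (5) is always smaller than (1). The number of oracle calls is $O(T^{2/3})$, as for Online-ReOpt.

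If $\beta$ is known, the choice $\gamma=\beta/(1+2\beta)$ gives the exponent $\beta/(1+2\beta)$. This exceeds the exponent $\min\{1,\beta\}/3$ of (1) for every $\beta\ne1$.

### 4.2 VARIANTS OF ADAPTIVE-REOPT

**Non-stationary policies.** Suppose the oracle returns a history-dependent policy satisfying (2), such as a learning algorithm, which is restarted in each episode. Then (5) holds for the same algorithm with $\bar\beta^3$ replaced by $\bar\beta\log_2^2(2T)$. See Appendix A.3.4.

**A known benchmark.** Suppose the agent knows $\rho$ and $T$, but not $D$ or $\beta$. Let it run stages $i=0,1,\ldots$ with targets $r_i=2^i\sqrt{\log K/T}$. Stage $i$ resets $W$ to $0$ and plays episodes of length $4^i$, using (3) with $\eta=\log K/(r_iT)$. The stage ends at the first step at which its *deficit* exceeds $6r_iT$. The deficit is the sum of $\rho-\vartheta^\top V_t$ over the steps of the stage, where $\vartheta$ is the scalarization in use at time $t$.

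**Theorem 2** *For every RL-MMF instance and every $(D,\beta)$-oracle, this variant has $\mathrm{Reg}(T)\le60r_\star$.*

The proof is in Appendix B.

## 5 LOWER BOUNDS

A *black-box algorithm* may randomize, take any actions, and call the oracle as often as it likes. It may know $T$, the states, the actions and even the transitions. It learns about the rewards only through the oracle and its own trajectory.

**Theorem 3** *Let $K\ge2$, $T\ge1$, $D\ge0$ and $\beta>0$.*

*(a) There is an instance with a $(D,\beta)$-oracle on which every policy, including one that knows the instance, has*
$$\mathrm{Reg}(T)\ge\tfrac1{144}\min\{1,r_\star\}.$$

*(b) Let $r\ge\sqrt{\log K/T}$. Suppose a black-box algorithm has $\mathrm{Reg}(T)\le r$ whenever its oracle is exact. Then on some instance with a $(D,\beta)$-oracle, it has*
$$\mathrm{Reg}(T)\ge\tfrac1{288}\min\{1,\mathcal E_T(r)\}.$$

The proof is in Appendix C. Since the regret never exceeds $2$, part (a) and (6) show that the minimax regret has order $\min\{1,r_\star\}$. Part (b) shows that the entire trade-off (6) is optimal. The constant factors between the bounds are universal for $\beta\le1$, and depend only on $\beta$ otherwise.

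Fix $K$. Call a function $e:(0,\infty)\to[0,\infty)$ *attainable* if a single black-box algorithm has, for every $D$ and $\beta$, worst-case regret $O(T^{-e(\beta)})$ over the instances with a $(D,\beta)$-oracle.

**Corollary 1** *The function $e$ is attainable if and only if there is $\gamma\in[0,1/2]$ such that*
$$e(\beta)\le\min\left\{\gamma,\ \frac{(1-\gamma)\beta}{1+\beta}\right\}\qquad\text{for all }\beta>0.$$

**Proof.** Theorem 1 gives sufficiency. For necessity, let $\gamma=\sup_\beta e(\beta)$, which is at most $1/2$ by Theorem 3(a). The case $\gamma=0$ is trivial, so take $0<\gamma'<\gamma$. An exact oracle is a $(1,\beta)$-oracle for every $\beta$. Hence the regret under exact oracles is at most $T^{-\gamma'}$ for large $T$. Theorem 3(b) with $r=T^{-\gamma'}$ yields $e(\beta)\le(1-\gamma')\beta/(1+\beta)$. Now let $\gamma'\uparrow\gamma$. ∎

The hard instances have exponentially many states in $T$. Theorem 3 therefore concerns guarantees that, like (1), are uniform over MDPs. It does not exclude faster rates whose constants depend on the size or the diameter of the MDP.

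## REFERENCES

Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.

J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

Anonymous. Reinforcement learning with ex-post max-min fairness. Manuscript under double-blind review, n.d.

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8(6):121–164, 2012.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

L. Chen, Q. Yu, H. Lawrence, and A. Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. In *NeurIPS*, 2020.

W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.

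H. Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. In *NeurIPS*, 2019.

A. Locatelli and A. Carpentier. Adaptivity to smoothness in $\mathcal X$-armed bandits. In *COLT*, 2018.

S. Mannor and N. Shimkin. A geometric approach to multi-criterion reinforcement learning. *JMLR*, 5:325–360, 2004.

R. Misra, R. Wisniewski, and M. L. Bujorianu. An online multiobjective policy gradient for long-run average-reward Markov decision process. arXiv:2511.13034, 2025.

M. Mutti, R. De Santi, P. De Bartolomeis, and M. Restelli. Convex reinforcement learning in finite trials. *JMLR*, 24(250):1–42, 2023.

F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 23:68–74, 1977.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. arXiv:2106.00661, 2021.

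## A GENERALIZATION TO CONCAVE $g$, AND ANALYSIS

We first extend the model and the algorithm to concave utilities. We then prove Theorem 1 and its extension together.

### A.1 MODEL

Let $g$ be concave and $L_g$-Lipschitz on $[-1,1]^K$ for a norm $\|\cdot\|$, whose dual norm is $\|\cdot\|_*$. The regret is $\mathrm{opt}(\mathsf P(g))-\mathbb E[g(\bar V_{1:T})]$. Define

$$\kappa=\max_{x\in[-1,1]^K}\|x\|,\qquad\Theta=\{\vartheta:\|\vartheta\|_*\le L_g\},\qquad c(\vartheta)=\max_{x\in[-1,1]^K}\{g(x)-\vartheta^\top x\}.$$

By Fenchel duality, $g(w)=\min_{\vartheta\in\Theta}\{c(\vartheta)+\vartheta^\top w\}$ for $w\in[-1,1]^K$. We assume (2) for all $\vartheta\in\Theta$. Let $F$ be continuous and 1-strongly convex on $\Theta$ for $\|\cdot\|_*$, and choose $R\ge L_g$ with $\max F-\min F\le R^2$.

### A.2 ADAPTIVE-REOPT FOR CONCAVE $g$

Put $\mu=2\kappa L_g$ and $\Gamma=R/L_g$. The *score* of a step played under $\vartheta$ is

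$$y_t=[c(\vartheta)+\vartheta^\top V_t]/\mu.$$

We make three changes to Algorithm 1. We replace $\log K$ by $\Gamma^2$, and we let $G_j$ accumulate scores. Finally, when $n$ steps of the phase have elapsed, we replace (3) by the follow-the-regularized-leader rule (see Orabona, 2019)

$$\vartheta=\operatorname*{argmin}_{\theta\in\Theta}\left\{\frac{n\,c(\theta)+\theta^\top W}{\mu}+\frac{F(\theta)}{\eta L_g^2}\right\}. \tag{7}$$

### A.3 PERFORMANCE GUARANTEES AND ANALYSIS

**Theorem 4** *For concave $g$, the modified algorithm satisfies (5) and its tail bound, with $\sqrt{\log K}$ replaced by $2\kappa R$.*

**Proof of Theorems 1 and 4.** For Theorem 1, set $g=g_{\min}$, $c=0$, $\mu=1$ and $\Gamma^2=\log K$. In both cases $\Gamma^2\ge\log2$. In this proof, $\rho$ stands for $\mathrm{opt}(\mathsf P(g))/\mu$ and $D$ stands for $D/\mu$. We bound the regret divided by $\mu$, with $\Gamma$ in place of $\sqrt{\log K}$. Multiplying back by $\mu$ gives Theorem 4, because $\mu\Gamma=2\kappa R$.

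For a fixed $\vartheta$, the scores under $\Lambda(\vartheta)$ lie in an interval of length $2$. From every state, they satisfy

$$|y_t-\rho|\le2,\qquad\mathbb E\sum_{t=1}^n(y_t-\rho)\ge-h(n),\quad\text{where }h(n)=\min\{2n,Dn^{1-\beta}\}. \tag{8}$$

To see this, let $w^*$ be the reward vector of an optimal solution of $\mathsf P(g)$. The first bound is immediate for $g_{\min}$. In the concave case, $\mu(y_t-\rho)=[g(x)-g(w^*)]+\vartheta^\top(V_t-x)$ for some $x\in[-1,1]^K$, and each of the two terms is at most $\mu$ in absolute value. The second bound follows from the first, from (2), and from $c(\vartheta)+\mathrm{opt}(\mathsf P(g_\vartheta))\ge c(\vartheta)+\vartheta^\top w^*\ge g(w^*)$.

Consider the first $n\le N$ steps of Phase$(N,r)$. Let $\bar V$ be their average reward. Let $\ell_1,\ell_2,\ldots$ be the lengths of their episodes, the last of which may be cut short. We split the *loss* of these steps as

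$$n\rho-\frac{ng(\bar V)}\mu=\underbrace{\sum_ty_t-\frac\eta2\sum_m\ell_m^2-\frac{ng(\bar V)}\mu}_{(\dagger)}+\underbrace{\sum_t(\rho-y_t)+\frac\eta2\sum_m\ell_m^2}_{(\ddagger)}.$$

Define

$$L^*=(D/\eta)^{1/(1+\beta)},\qquad\epsilon=\eta L^*=(D\eta^\beta)^{1/(1+\beta)}.$$

For $g_{\min}$ we have $\epsilon=\mathcal E_N(r)$. Note also that $\eta L_0\le r$.

Suppose first that $\eta L_0\le1/4$ and $L^*\le L_J$. Let $j^*$ be the least $j$ with $L_j\ge L^*$. Let $Z\ge0$ be the smallest number such that $I_{j^*}\ge\rho-Z$ at the start of every episode of the phase. We claim that

$$(\dagger)\le\Gamma^2/\eta, \tag{9}$$

$$(\ddagger)\le nZ+\frac{145}{16\eta}, \tag{10}$$

$$Z\le z+z'X,\qquad z+z'\le\tfrac34r+42\bar\beta^2\epsilon. \tag{11}$$

Here $z,z'\ge0$ are deterministic, and $X\ge0$ is a random variable with $\Pr(X>x)\le e^{-x}$ for all $x>0$. The claims are proved in the subsections below.

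We have $\Gamma^2/\eta=rN$, $1/\eta\le rN/\log2$ and $1+\frac{145}{16\log2}+\frac34<15$. Therefore

$$\text{loss}\le A+A'X,\qquad A+A'\le N(15r+42\bar\beta^2\epsilon), \tag{12}$$

for deterministic $A,A'\ge0$.

In the remaining cases, (12) holds with $A=2N$ and $A'=0$, since the loss is at most $2n$. Indeed, if $\eta L_0>1/4$ then $r>1/4$. If $\eta L_0\le1/4$ and $L^*>L_J$, then $\epsilon>\eta L_J>1/8$. Since $\mathbb EX\le1$, inequality (12) proves (6).

For (5), concavity of $g$ shows that the loss of the first $T$ steps is at most the sum of the losses of the phases. These phases have $N=1,2,4,\ldots$ with $N\le T$. For $\alpha>0$, the sum of $N^\alpha$ over them is at most $T^\alpha/(1-2^{-\alpha})$.

The term $Nr$ has exponent $\alpha=1-\gamma\ge1/2$, which gives a factor of at most $2+\sqrt2$. The term $N\epsilon$ has exponent

$$\alpha=1-\frac{(1-\gamma)\beta}{1+\beta}\ge\frac1{2\bar\beta},$$

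which gives a factor of at most $(2+\sqrt2)\bar\beta$, by concavity of $\alpha\mapsto1-2^{-\alpha}$. As $15(2+\sqrt2)<52$ and $42(2+\sqrt2)<144$, we obtain (5).

Finally, the sum of the bounds (12) has the form $A+A'\Xi$, where $\Xi$ is a fixed convex combination of the variables $X$. By Jensen's inequality, $\mathbb Ee^{\Xi/2}\le2$, so $\Pr(\Xi>x)\le2e^{-x/2}$. If $\Xi\le x$ and $x\ge1$, the total loss is at most $x(A+A')$. This proves the tail bound. ∎

#### A.3.1 PROVING (9), WHICH BOUNDS (†)

For $g_{\min}$, let $\Psi(W)=-\frac1\eta\log(\frac1K\sum_ke^{-\eta W_k})$. An episode of length $\ell$ has total reward $U\in[-\ell,\ell]^K$. By Hoeffding's lemma,

$$\Psi(W+U)-\Psi(W)=-\frac1\eta\log\sum_k\vartheta_ke^{-\eta U_k}\ge\vartheta^\top U-\frac{\eta\ell^2}2.$$

Sum over the episodes, and use $\Psi(0)=0$ and $\Psi(W)\le\min_kW_k+(\log K)/\eta$.

For concave $g$, the objective in (7) is $1/(\eta L_g^2)$-strongly convex. An episode adds to it the function $f(\theta)=[\ell c(\theta)+\theta^\top U]/\mu$, which is convex and $(\ell/L_g)$-Lipschitz. The minimum value therefore rises by at least

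$$f(\vartheta)+\min_{\delta\ge0}\left\{\frac{\delta^2}{2\eta L_g^2}-\frac{\ell\delta}{L_g}\right\}=f(\vartheta)-\frac{\eta\ell^2}2.$$

Here $f(\vartheta)$ is the total score of the episode. The minimum value starts at $\min F/(\eta L_g^2)$ and ends at no more than $ng(\bar V)/\mu+\max F/(\eta L_g^2)$. Summing proves (9).

#### A.3.2 PROVING (10), WHICH BOUNDS (‡)

Fix a length $L_j$ that is used in the first $n$ steps, and consider the start of its last episode among these steps. At that moment $I_j\ge I_{j^*}\ge\rho-Z$, so

$$\rho C_j-G_j+\tfrac\eta2L_jC_j\le ZC_j+b_j.$$

This also holds if $C_j=0$. The left side is the contribution to (‡) of all earlier episodes with this length. The last episode contributes at most $2L_j+\eta L_j^2/2\le\frac{17}8L_j$. Now sum over $j$, using $\sum_jb_j\le8/\eta$ and $\sum_jL_j\le2L_J\le1/(2\eta)$.

#### A.3.3 A ONE-SIDED CONCENTRATION INEQUALITY

Condition (8) only bounds expectations from below. Because it holds from every state, it also limits downward fluctuations.

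**Lemma 1** *Run $\Lambda(\vartheta)$ from any state, and let $Y_n=\sum_{t=1}^n(y_t-\rho)$. For an integer $L\ge1$, put $H=\max_{1\le n\le L}h(n)$ and $\nu=\min\{L/2,\ 24H+8\}$. Then for all $\lambda>0$,*

$$\log\mathbb Ee^{-\lambda Y_L}\le\lambda DL^{1-\beta}+\lambda^2L\nu.$$

**Proof.** With $L/2$ in place of $\nu$, this is Hoeffding's lemma, since $Y_L$ lies in an interval of length $2L$. We prove it with $24H+8$.

Fix $n\le L$. For $1\le t\le n$, let $w_t$ be the conditional expectation of $Y_n-Y_t$ given the history up to and including $V_t$ and $s_{t+1}$. By stationarity and (8), $w_t\ge-H$. Thus $|w_t|\le w_t+2H$, and

$$\mathbb E|w_t|\le\mathbb EY_n-\mathbb EY_t+2H\le\mathbb EY_n+3H.$$

Expanding the square gives

$$\mathbb EY_n^2=\sum_{t=1}^n\mathbb E\left[(y_t-\rho)^2+2(y_t-\rho)w_t\right]\le4n(1+\mathbb EY_n+3H).$$

Suppose $4\lambda n\le1$. Then $|\lambda Y_n|\le1/2$, and the inequality $e^x\le1+x+x^2$ applies. It yields

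$$\mathbb Ee^{-\lambda Y_n}\le1-\lambda(1-4\lambda n)\mathbb EY_n+4\lambda^2n(1+3H)\le e^{\lambda h(n)+4\lambda^2n(1+3H)}. \tag{13}$$

There are three ranges of $\lambda$.

- If $\lambda\le1/(4L)$, apply (13) with $n=L$.
- If $1/(4L)<\lambda\le1/4$, cut the $L$ steps into blocks of length $\lfloor1/(4\lambda)\rfloor\ge1/(8\lambda)$, the last possibly shorter. There are at most $1+8\lambda L\le12\lambda L$ blocks. Apply (13) to each block, conditionally on its past. The exponents add up to at most $12\lambda^2LH+4\lambda^2L(1+3H)=\lambda^2L(24H+4)$.
- If $\lambda>1/4$, then $-\lambda Y_L\le2\lambda L\le8\lambda^2L$. ∎

#### A.3.4 PROVING (11), WHICH BOUNDS THE SHORTFALL OF THE INDEX

Write $j=j^*$, $L=L_j$ and $b=b_j$, and take $H,\nu$ from Lemma 1. For this argument, let the last episode of the phase run to completion, which does not affect $Z$. By Lemma 1,

$$\exp\left\{\lambda\left[(\rho-DL^{-\beta}-\lambda\nu)C_j-G_j\right]\right\}$$

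is a nonnegative supermartingale indexed by episodes, with initial value $1$. Episodes of other lengths leave it unchanged. By the maximal inequality, it ever exceeds $e^{\lambda b}$ with probability at most $e^{-\lambda b}$. Taking $\lambda=x/b$, we get

$$\Pr\left(Z>DL^{-\beta}+\frac{\eta L}2+\frac{x\nu}b\right)\le e^{-x}.$$

We may therefore set $z=DL^{-\beta}+\eta L/2$, $z'=\nu/b$ and $X=\max\{0,Z-z\}/z'$. It remains to bound $z+z'$. Since $L\ge L^*$, we have $DL^{-\beta}\le\epsilon\le\eta L$.

If $j=0$, then $b\ge2/\eta$ and $\nu\le L/2$. Hence $z+z'\le\epsilon+\frac34\eta L_0\le\epsilon+\frac34r$.

If $j\ge1$, then $\eta L\le2\epsilon$. Put $k=J-j$, so that $\epsilon\le\eta L\le2^{-(k+2)}$. For $\beta\le1$ we have $H\le DL^{1-\beta}$. For $\beta>1$ we have

$$h(n)\le(2n)^{1-1/\beta}(Dn^{1-\beta})^{1/\beta}\le2D^{1/\beta}.$$

In both cases $H/L\le2\epsilon^{1/\bar\beta}\le2\cdot2^{-(k+2)/\bar\beta}$. The two parts of $b$ in (4) now give

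$$\frac8b\le2\eta(j+1)(j+2)\le6\eta\,2^j\le6\eta L,$$

$$\frac{24H}b\le6\eta H(k+2)^2\le12\eta L\,(k+2)^22^{-(k+2)/\bar\beta}\le14\bar\beta^2\eta L.$$

The last step uses $x^22^{-x}\le7/6$ for $x\ge0$. Altogether,

$$z+z'\le\epsilon+2\epsilon\left(\tfrac12+6+14\bar\beta^2\right)\le42\bar\beta^2\epsilon,$$

which proves (11).

Stationarity was used only for the value $24H+8$ in Lemma 1. Without it, we take $\nu=L/2$ and obtain $z'\le\eta L(j+1)(j+2)/8$. For $j\ge1$, Algorithm 1 has $2^j\le1/(4\eta)\le T$. So (11) holds with $\log_2^2(2T)$ in place of $\bar\beta^2$, which proves the first claim of Section 4.2.

## B ANALYSIS WITH A KNOWN BENCHMARK

**Proof of Theorem 2.** Stage $i$ uses the length $L=4^i=r_i^2T/\log K$, so $\eta L=r_i$. Its deficit never exceeds $6r_iT+2$. The proof of (9) applies to any episode lengths, so the loss of the stage is at most

$$6r_iT+2+\frac{\log K}\eta+\frac{\eta LT}2\le10r_iT.$$

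Here we used $r_iT\ge\sqrt{\log2}$.

Let $i_\star$ be the least $i$ with $r_i\ge r_\star$, so that $r_{i_\star}\le2r_\star$. For $i\ge i_\star$ we have $DL^{-\beta}\le r_i$. Each complete episode then adds a deficit with conditional mean at most $r_iL$, lying in an interval of length $2L$. There are at most $T/L$ complete episodes. By the maximal Azuma–Hoeffding inequality, the deficit reaches $3r_iT$ at the end of one of them with conditional probability at most

$$\exp\left(-\frac{(2r_iT)^2}{2TL}\right)=K^{-2}\le\frac14.$$

An unfinished episode adds at most $2\min\{L,T\}\le2\sqrt{LT}\le3r_iT$. Hence stage $i_\star+k$ is reached with probability at most $4^{-k}$. By concavity of $g_{\min}$, we may add the losses of the stages:

$$\mathrm{Reg}(T)\le10\Big(\sum_{i\le i_\star}r_i+r_{i_\star}\sum_{k\ge1}2^k4^{-k}\Big)\le30r_{i_\star}\le60r_\star.\qquad∎$$

## C PROOF OF THE LOWER BOUNDS

We construct two instances that share an oracle but have different benchmarks. The agent can tell them apart only after allowing one reward type to fall far behind.

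### C.1 THE INSTANCES

Fix real parameters

$$Q>0,\qquad\lambda=\frac{\log K}{2Q},\qquad L\ge2,\qquad0\le\epsilon\le\frac{\min\{1,\lambda L\}}{36}.$$

Define $\Phi(W)=\frac1K\sum_ke^{-\lambda W_k}$ and $B(i)=\epsilon\max\{0,2i-L\}$.

**Directions.** Suppose $\Phi(W)\ge1$ and $\min_kW_k>-Q$. The probability vector $q_k=e^{-\lambda W_k}/(K\Phi(W))$ then satisfies $q_k\le K^{-1/2}<3/4$. So some set $S$ of coordinates has $q(S)\in[1/4,3/4]$. Indeed, either a single coordinate has mass at least $1/4$, or we add coordinates until the mass first reaches $1/4$. Fix such a set and let $\xi(W)=\mathbf 1_S-q(S)\mathbf 1$, where $\mathbf 1_S$ is its indicator vector.

**States and actions.** For $\omega\in\{0,\epsilon\}$, we define a deterministic instance $M_\omega$. Its states are a sink and the nodes of a tree, and it starts at the root. A node records the actions taken so far, and hence their total reward $W$. It is *closed* if its depth is at least $T$ or $\min_kW_k\le-Q$, and *open* otherwise. The actions are as follows.

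- At an open node, two actions each take the first step of a new *run*, with direction $u=\xi(W)$ or $u=-\xi(W)$.
- The action *continue* takes the next step of the current run. It is available at every node other than the root, except at closed nodes whose run has already lasted at least $L$ steps.
- At a closed node, the action *exit* pays $\omega\mathbf 1$ and leads to the sink. The sink has one action, a loop that pays $\omega\mathbf 1$.

The $i$-th step of a run pays $u+[B(i)-B(i-1)]\mathbf 1$, which lies in $[-1,1]^K$. The tree is finite, and each state has at most three actions. The next lemma shows, by induction on the depth, that $\xi(W)$ is defined at every open node.

**Lemma 2** *At every node, $\Phi(W)\ge1$, and hence $\min_kW_k\le0$. If $\epsilon=0$, then at depth $n$ we have $\min_kW_k\le-n\min\{1,\lambda\}/18$.*

**Proof.** Consider a run that starts from a total $W$ with $\Phi(W)\ge1$. For either sign, $-u=\mathbf 1_{S'}-\alpha\mathbf 1$, where $S'$ is $S$ or its complement and $\alpha=q(S')\in[1/4,3/4]$. Let

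$$\psi(x)=\log\sum_kq_ke^{-xu_k}=\log(1-\alpha+\alpha e^x)-\alpha x.$$

This function is convex, $\psi(0)=0$, and for $x\ge0$,

$$\psi'(x)=\frac{\alpha(1-\alpha)(e^x-1)}{1-\alpha+\alpha e^x}\ge\frac3{16}(1-e^{-x})\ge\frac{\min\{1,x\}}9.$$

After $i$ steps of the run, $\log\Phi$ has changed by $\psi(\lambda i)-\lambda B(i)$. This is nonnegative if $i\le L/2$, because then $B(i)=0$. If $i>L/2$, then

$$\psi(\lambda i)\ge\lambda(i-L/2)\,\psi'(\lambda L/2)\ge2\epsilon\lambda(i-L/2)=\lambda B(i).$$

Since $\Phi(0)=1$, the first claim follows.

If $\epsilon=0$, the change is $\psi(\lambda i)\ge i\psi(\lambda)\ge i\lambda\min\{1,\lambda\}/18$. Sum over the runs and use $-\lambda\min_kW_k\ge\log\Phi(W)$. ∎

The loop at the sink is the only cycle, so every feasible $x$ in Section 3.1 is concentrated on it. Thus $\rho=\omega$ and $\mathrm{opt}(\mathsf P(g_\vartheta))=\omega\,\vartheta^\top\mathbf 1$.

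### C.2 A COMMON ORACLE

**Lemma 3** *There is one oracle that is exact for $M_0$ and is an $(\epsilon L^\beta,\beta)$-oracle for $M_\epsilon$. These guarantees hold for all $\vartheta$ with $\|\vartheta\|_1\le1$.*

**Proof.** Let $\sigma=\vartheta^\top\mathbf 1$. The policy $\Lambda(\vartheta)$ plays *continue* if that action is available, $\sigma\ge0$, and the current direction has $\vartheta^\top u\ge0$. Otherwise, it exits at a closed node, and starts a run with $\vartheta^\top u\ge0$ at an open node. This policy is stationary and does not depend on $\omega$.

If $\sigma<0$, each step in the tree is an exit or the first step of a run. As $B(1)=0$, every step has scalarized reward at least $\sigma\omega$. So the left side of (2) is at most $0$.

If $\sigma\ge0$, every step has nonnegative scalarized reward. This proves exactness in $M_0$. In $M_\epsilon$, it bounds the left side of (2) by $\epsilon$, which suffices for $n<L$.

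Now let $n\ge L$. From any state, the policy takes steps $a+1,\ldots,a+m$ of a single run, for some $a\ge0$ and $0\le m\le n$. Each remaining step pays $\epsilon\mathbf 1$. If $m>0$, then $a+m\ge L$, because either $m=n$ or *continue* became unavailable. Since $B$ is convex and $B(0)=0$,

$$\frac{B(a+m)-B(a)}m\ge\frac{B(a+m)}{a+m}\ge\epsilon.$$

The average scalarized reward is therefore at least $\sigma\epsilon$, and the left side of (2) is at most $0$. ∎

### C.3 PROOF OF THEOREM 3

For any policy, let $P$ be the probability that it exits by time $T$. Such an exit occurs at depth less than $T$, so some reward type then has total at most $-Q$. That type ends with total at most $-Q+\omega T$. Without an exit, the smallest total is at most $0$ by Lemma 2. Hence, in $M_\omega$,

$$\mathrm{Reg}(T)\ge P\,\frac QT+(1-P)\,\omega. \tag{14}$$

**An instance with an exact oracle.** Take $\epsilon=0$, $L=2$ and $Q=\frac12\sqrt{T\log K}$, so that $\lambda=\sqrt{\log K/T}$. After an exit, the smallest average reward is at most $-Q/T=-\lambda/2$. Without an exit, it is at most $-\min\{1,\lambda\}/18$ by Lemma 2. So every policy has

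$$\mathrm{Reg}(T)\ge\tfrac1{18}\min\left\{1,\sqrt{\log K/T}\right\}. \tag{15}$$

**Choice of parameters.** Given $r\ge\sqrt{\log K/T}$, set

$$Q=2rT,\qquad\lambda=\frac{\log K}{4rT},\qquad L=(D/\lambda)^{1/(1+\beta)},\qquad\epsilon=\frac{\min\{1,\lambda L\}}{36}.$$

Then $\lambda L=(D\lambda^\beta)^{1/(1+\beta)}\ge\mathcal E_T(r)/4$.

If $L<2$, then $\mathcal E_T(r)\le8\lambda\le2\sqrt{\log K/T}$. In this case the instance behind (15) already forces regret at least $\min\{1,\mathcal E_T(r)\}/36$ on every policy, which suffices for both parts below.

We may thus assume $L\ge2$. We have $\epsilon\ge\min\{1,\mathcal E_T(r)\}/144$ and $\epsilon L^\beta\le\lambda L^{1+\beta}=D$. So Lemma 3 provides a $(D,\beta)$-oracle for $M_\epsilon$.

**Part (a).** If $r_\star=\sqrt{\log K/T}$, use (15). Otherwise, take $r=r_\star$, so that $\mathcal E_T(r)=r_\star$. By (14), every policy in $M_\epsilon$ has regret at least $\min\{2r_\star,\epsilon\}\ge\min\{1,r_\star\}/144$.

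**Part (b).** The instances $M_0$ and $M_\epsilon$ have the same states, actions, transitions and oracle. They also have the same rewards before an exit. A black-box algorithm therefore has the same $P$ in both.

The oracle is exact for $M_0$, so the hypothesis and (14) give $r\ge2rP$, that is, $P\le1/2$. Applying (14) to $M_\epsilon$ gives

$$\mathrm{Reg}(T)\ge\frac\epsilon2\ge\frac{\min\{1,\mathcal E_T(r)\}}{288}.\qquad∎$$
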